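# Perpetual Work under Shortfall Risk: The Retirement Boundary and the Probability of Retiring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Does an investor who tracks a benchmark, and who is free to retire, ever do so? We answer this question in the model of Bo, Huang and Zhang (2026) when shortfall costs strictly more after retirement than before. We assume a nondegenerate benchmark with positive risk-adjusted drift and a wage below an explicit bound. The dual retirement boundary is then monotone in the benchmark and joins two explicit thresholds. When the value of leisure is constant, the wealth needed to retire grows superlinearly in the benchmark, and we find the exponent and the constant. The investor works forever with positive probability if and only if the value of leisure is constant and two explicit growth rates are positive, provided she does not retire at once. This holds for an arbitrarily small cost gap, and even when the job is unpaid. For constant leisure and fixed initial wealth, we also obtain large-benchmark asymptotics for the probability of retiring before death. They display a phase transition between two routes to retirement.

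**Key words:** optimal stopping, benchmark tracking, shortfall risk, retirement probability, reflected dual process

## 1. Introduction

Continuous-time retirement models usually describe the optimal plan by a wealth threshold. A threshold says when the investor would retire, but not whether she gets there. The distinction matters under benchmark tracking, where the threshold moves with the benchmark and may run away from her.

Bo, Huang and Zhang (2026), henceforth BHZ, study an investor who pays for each increase in her largest shortfall below a benchmark $Z$. The unit cost is $\alpha$ while she works and $\beta\ge\alpha$ afterwards. They solve the problem explicitly when the benchmark vanishes, and when $\alpha=\beta$ with constant wage and leisure. In the second case the dual boundary is constant, the wealth threshold is affine in the benchmark, and retirement occurs almost surely. Neither solution combines a random benchmark with a cost gap. The combination creates a new motive to work: a job keeps shortfall cheap, and this advantage grows with the benchmark.

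In this paper we ask whether that motive can prevent retirement altogether. We assume $\alpha<\beta$, a nondegenerate benchmark with positive risk-adjusted drift, and the wage and discounting conditions of Section 2. There are five results.

First, the dual boundary is monotone in the benchmark, in a direction decided by two scalar equations (Theorem 3.4). Second, if the value of leisure is constant, the wealth threshold grows like a power of the benchmark strictly larger than one (Theorem 5.1). Third, an investor who starts below the threshold works forever with positive probability exactly when the value of leisure is constant and

$$\mu_Z>\tfrac12\sigma_Z^2,\qquad \rho>\tfrac12\,|\sigma_Z\gamma-\kappa\sigma^{-1}\mu|^2$$

(Theorem 5.2). Here $\kappa\in(0,1)$ is a characteristic root. These inequalities involve neither the wage, nor risk aversion, nor the size of the gap. Fourth, for constant leisure and fixed initial wealth, the probability of retiring before death decays like an explicit power of the benchmark, with a logarithmic factor at a critical point (Theorem 5.3). Fifth, in the nontrivial constant-wage example of BHZ, we determine the exponent with which perpetual work disappears as $\beta\downarrow\alpha$ (Theorem 6.1).

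Portfolio choice against a benchmark was studied by Browne (2000), among others. The running-maximum penalty comes from Bo, Liao and Yu (2021). Bo, Huang and Yu (2026) solve the version with consumption, and their formula serves here as the retiree's value. The reflected dual stopping problem and its threshold form in the dual variable are due to BHZ. Our question concerns paths, so we need the optimal retirement time to exist and be unique. We therefore include a verification proof. Remarks 3.5 and 4.2 identify the points at which our conclusions differ from statements in BHZ.

The dual approach to retirement builds on Karatzas and Wang (2000); see Choi and Shim (2006), Farhi and Panageas (2007), and Dybvig and Liu (2010). The reading of retirement as an American option belongs to this literature. Jeon and Koo (2021) characterize a one-dimensional threshold by an integral equation, and note when the option is never exercised. In such unconstrained models the retirement time can also be infinite because marginal utility drifts to infinity, that is, because the investor keeps getting poorer. Reflection at $\alpha$ excludes that mechanism here. Gang, Park and Shin (2026) allow a tighter borrowing limit after retirement, with a single state variable. Working to retain insurance is a familiar economic motive (Rust and Phelan 1997). To our knowledge, the asymptotics and the criterion above are new.

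Our method starts by rewriting the cost gap as a wage paid in local time. We then use three known ideas. Rewards that are linear in a geometric Brownian motion can be compared with one-dimensional problems (Olsen and Stensland 1992; Christensen et al. 2019). Obstacle problems satisfy a nondegeneracy estimate (Caffarelli 1998). Hitting probabilities can be estimated by exponential martingales, as in ruin theory. Competing asymptotic regimes also occur for reflected Brownian motion in fixed domains (Ernst and Franceschi 2020). In our problem the absorbing boundary is itself unknown.

Section 2 sets out the model. Section 3 studies the dual boundary, and Section 4 verifies optimality. Section 5 contains the main results, Section 6 gives examples, and Section 7 concludes. The E-Companion contains the proofs.

## 2. Problem Formulation

Let $W$ be a $d$-dimensional Brownian motion with its augmented filtration. The interest rate is zero. The risky assets have return vector $\mu$ and invertible volatility matrix $\sigma$. Put $\vartheta=\sigma^{-1}\mu$ and $\xi=|\vartheta|^2/2$. The benchmark is $Z=z\hat Z$, where

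$$d\hat Z_t=\mu_Z\hat Z_t\,dt+\sigma_Z\hat Z_t\gamma^\top dW_t,\qquad \hat Z_0=1,\quad |\gamma|=1 .$$

Its risk-adjusted drift is $\mu_X=\mu_Z-\sigma_Z\gamma^\top\vartheta$.

A strategy consists of a stopping time $\tau\le\infty$, a portfolio $\theta$ and a consumption rate $c\ge0$. The last two are progressively measurable, with $\mathbb E\int_0^T(c_t+|\theta_t|^2)dt<\infty$ for all $T$. Wealth and the largest shortfall are given by

$$dV_t=\theta_t^\top(\mu\,dt+\sigma\,dW_t)-c_t\,dt+(r_c+rZ_t)\mathbf 1_{\{t<\tau\}}dt,\quad V_0=\mathrm v,\qquad A_t=\sup_{s\le t}(Z_s-V_s)^+ .$$

We work with the buffer $X=V-Z+A\ge0$, which starts at $x=(\mathrm v-z)^+$. With $L=A-A_0$,

$$dX_t=\phi_t^\top(\vartheta\,dt+dW_t)-n_t\,dt+dL_t,\tag{2.1}$$

where $\phi_t=\sigma^\top\theta_t-\sigma_ZZ_t\gamma$ and $n_t=c_t+\mu_XZ_t-(r_c+rZ_t)\mathbf 1_{\{t<\tau\}}$.

Let $U(c)=c^p/p$ with $p<1$, $p\ne0$, and let $\alpha^\tau_t=\alpha\mathbf 1_{\{t\le\tau\}}+\beta\mathbf 1_{\{t>\tau\}}$. The investor dies at an independent exponential time $\tau_d$, whose rate is included in the discount rate $\rho$. Apart from the constant $-\alpha A_0$, her value $v(x,z)$ is the supremum of

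$$J=\mathbb E\left[\int_0^\infty e^{-\rho t}\big(U(c_t)-(\ell_c+\ell Z_t)\mathbf 1_{\{t<\tau\}}\big)dt-\int_0^\infty e^{-\rho t}\alpha^\tau_t\,dL_t\right].\tag{2.2}$$

We set $J=-\infty$ if the expected penalty is infinite. On the event $\{\tau=\infty\}$, she works for as long as she lives.

Write $I(y)=y^{-1/(1-p)}$, $\lambda=\rho(1-p)-\xi p$ and $k_0=(1-p)^2/\lambda$. **The following assumptions are in force in every statement below.**

- $(\mathbf A_Z)$ $\mu_X>0$, $0\le r\le\mu_X$, $\sigma_Z>0$, and $\gamma,\vartheta$ are linearly independent.
- $(\mathbf A_\rho)$ $\rho>\max\{0,\ \mu_Z,\ \xi p/(1-p)\}$.
- $(\mathbf A_c)$ $0<\alpha<\beta$, $\ell\ge0$, $\ell_c>0$, and $0\le r_c\le(1+\xi/\lambda)I(\alpha)$.

Linear independence is the ellipticity condition of BHZ and requires $d\ge2$. Their discounting assumption implies $(\mathbf A_\rho)$. The bound on $r_c$ is explained in Remark 4.2.

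## 3. The Dual Problem and the Retirement Boundary

### 3.1. The Premium for Continued Work

For $y\in(0,\alpha]$, the reflected dual process is

$$Y_t=y\eta_te^{-K_t},\qquad \eta_t=e^{(\rho-\xi)t-\vartheta^\top W_t},\qquad K_t=\max_{s\le t}\big(\ln(y\eta_s/\alpha)\big)^+ .\tag{3.1}$$

Throughout, $u=y/\alpha$ and $T_b=\inf\{t\ge0:Y_t=b\}$. Below the barrier $\alpha$, the pair $(Y,Z)$ has generator

$$\mathcal A=\xi y^2\partial_{yy}-\sigma_Z\gamma^\top\vartheta\,yz\,\partial_{yz}+\tfrac12\sigma_Z^2z^2\partial_{zz}+\rho y\partial_y+\mu_Zz\partial_z .$$

Thus $\mathcal A(z^ay^b)=\Lambda(a,b)z^ay^b$, where

$$\Lambda(a,b)=a\big(\mu_Z-\tfrac12\sigma_Z^2\big)+b(\rho-\xi)+\tfrac12|a\sigma_Z\gamma-b\vartheta|^2 .$$

For $i=0,1$, let $\kappa_i>0>\hat\kappa_i$ be the roots of $\Lambda(i,\cdot)=\rho$. Then $(\kappa_0,\hat\kappa_0)=(1,-\rho/\xi)$. Since $\Lambda(1,0)=\mu_Z$ and $\Lambda(1,1)=\rho+\mu_X$, the root $\kappa:=\kappa_1$ lies in $(0,1)$.

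With $\tilde U(y)=\frac{1-p}{p}y^{p/(p-1)}$, the retiree's dual value is

$$\tilde G(y,z)=k_0\big(\tilde U(y)+I(\beta)y\big)+z\big(y-\beta^{1-\kappa}y^\kappa/\kappa\big).$$

Put $f(y,z)=(r_c+rz)y-\ell_c-\ell z$. The dual problem of BHZ is $\tilde v=\sup_\tau\tilde J$, with

$$\tilde J(y,z;\tau)=\mathbb E\left[\int_0^\tau e^{-\rho t}\big(\tilde U(Y_t)-\mu_XZ_tY_t+f(Y_t,Z_t)\big)dt+e^{-\rho\tau}\tilde G(Y_\tau,Z_\tau)\right].\tag{3.2}$$

Terminal terms are zero on $\{\tau=\infty\}$. The cost gap enters through $-\tilde G_y(\alpha,z)=a_0+a_1z$, where

$$a_0=k_0\big(I(\alpha)-I(\beta)\big)>0,\qquad a_1=(\beta/\alpha)^{1-\kappa}-1>0 .$$

Set $(r_0,\ell_0)=(r_c,\ell_c)$, $(r_1,\ell_1)=(r,\ell)$ and $B=\alpha(a_1+r/\mu_X)/\kappa$. Define

$$R_i(y,\tau)=\mathbb E\int_0^\tau e^{-\rho t}(\hat Z_t)^i\big\{(r_iY_t-\ell_i)\,dt+\alpha a_i\,dK_t\big\},\qquad i=0,1,$$

$$N(y,z)=a_0y+\frac{r_c\,y(1-\ln u)}{\rho+\xi}-\frac{\ell_c}{\rho}+z\Big(Bu^\kappa-\frac{ry}{\mu_X}-\frac{\ell}{\rho-\mu_Z}\Big).$$

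**Lemma 3.1.** *For every stopping time $\tau$,*

$$\tilde J(y,z;\tau)-\tilde G(y,z)=R_0(y,\tau)+zR_1(y,\tau)=N(y,z)-\mathbb E\big[e^{-\rho\tau}N(Y_\tau,Z_\tau)\big].\tag{3.3}$$

*The premium $P=\tilde v-\tilde G$ is continuous, nondecreasing in $y$, and at least $\max\{0,N\}$. The first entry time $\tau^*$ of $(Y,Z)$ into $\mathcal S=\{P=0\}$ is optimal in (3.2).*

The $dK$ terms show that the gap acts as an extra wage, paid at the barrier and affine in the benchmark. The function $N$ is the premium from never retiring. By the lemma, $\mathcal S=\{y\le y_B(z)\}$ for a boundary $y_B$. We write $\mathcal C$ for the complement of $\mathcal S$.

### 3.2. Structural Properties of the Boundary

We first solve the two one-dimensional problems contained in (3.3). For $b\in(0,\alpha]$, let

$$\Phi_i(b)=\xi\alpha(\kappa_i-\hat\kappa_i)a_i+\int_{b/\alpha}^1\big(\kappa_is^{-\kappa_i}-\hat\kappa_is^{-\hat\kappa_i}\big)(\alpha r_is-\ell_i)\,\frac{ds}{s}.$$

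**Lemma 3.2.** *If $\ell_i>0$, then $\Phi_i$ has a unique zero $b_i\in(0,\alpha)$, and $r_ib_i<\ell_i$. If $\ell=0$, set $b_1=0$. In all cases:*

*(i) $R_i(y,T_b)>0$ whenever $b>0$ and $b_i\le b<y$;*

*(ii) $R_i(y,\tau)\le0$ for every $\tau$ whenever $y\le b_i$.*

The next lemma converts smallness of $P$ into membership of $\mathcal S$. Let $D_\varepsilon(y,z)$ be the closed disc of radius $\varepsilon$ about $(y,z)$ in the coordinates $(\ln y,\ln z)$.

**Lemma 3.3.** *There is a constant $C_0>0$, depending only on the coefficients of $\mathcal A$, with the following property. Let $z>0$, $0<\varepsilon\le1$ and $ye^\varepsilon<\alpha$. If $f\le-c<0$ and $P\le c\varepsilon^2/C_0$ on $D_\varepsilon(y,z)$, then $P(y,z)=0$.*

**Theorem 3.4 (Shape of the boundary).** *The boundary $y_B$ is strictly positive and lies between $b_0$ and $b_1$, with*

$$y_B(0)=b_0,\qquad \lim_{z\to\infty}y_B(z)=b_1 .$$

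*It is nondecreasing if $b_0\le b_1$ and nonincreasing if $b_0\ge b_1$.*

**Remark 3.5.** Lemma 5.4 of BHZ states that $y_B$ is nondecreasing when $r=\ell=0$. For $\alpha<\beta$, it instead falls from $b_0>0$ to $0$. The equation $\Phi_0(b_0)=0$ agrees with their Lemma 5.1(ii). It also applies when $\alpha r_c\le\ell_c$, where their Lemma 5.1(i) gives immediate retirement. Both differences come from the local-time wage.

**Lemma 3.6.** *Let $z>0$. Then $\tau^*$ is the only optimal stopping time in (3.2). If $(y_n,z_n)\to(y,z)$, the corresponding optimal times converge to $\tau^*$ almost surely in $[0,\infty]$.*

## 4. Duality Theorem and Uniqueness of the Retirement Time

We now return to the original problem. Define

$$x_B(z)=-\tilde G_y(y_B(z),z)=k_0\big(I(y_B(z))-I(\beta)\big)+z\big((\beta/y_B(z))^{1-\kappa}-1\big).\tag{4.1}$$

**Theorem 4.1 (Duality).** *Let $z>0$. The map $y\mapsto-\tilde v_y(y,z)$ is a decreasing homeomorphism of $(0,\alpha]$ onto $[0,\infty)$. If $x=-\tilde v_y(y,z)$, then*

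$$v(x,z)=\tilde v(y,z)+xy=\min_{0<y'\le\alpha}\{\tilde v(y',z)+xy'\},$$

*and an optimal strategy exists. Every optimal strategy retires at the time $\tau^*$ associated with $(y,z)$. For the optimal buffer $X^*$ constructed in the proof,*

$$\tau^*=\inf\{t\ge0:X^*_t\ge x_B(Z_t)\}.$$

In particular, initial wealth $\mathrm v\le z$ corresponds to $x=0$ and $y=\alpha$.

**Remark 4.2.** The reflected dual needs some restriction on the wage. The buffer associated with never retiring is

$$w_0:=-\tilde G_y-N_y=k_0\big(I(y)-I(\alpha)\big)+\frac{r_c\ln u}{\rho+\xi}+z\Big(1-\frac r{\mu_X}\Big)(u^{\kappa-1}-1).\tag{4.2}$$

Since $I(y)-I(\alpha)>-I(\alpha)\ln u/(1-p)$ for $u<1$, the bound in $(\mathbf A_c)$ gives $w_0>0$ for $y<\alpha$. If the bound fails, then $w_0(y,0)<0$ just below $\alpha$. Moreover, $0\le\tilde v-\tilde G-N\le\ell_c/\rho$ at $z=0$. For small $\ell_c$, the function $\tilde v(\cdot,0)$ is then not decreasing, so Lemma 3.5(ii) of BHZ does not extend to those parameters. We do not treat such wages.

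## 5. Large Benchmarks and Perpetual Work

### 5.1. Growth of the Retirement Threshold

If $\ell>0$, Theorem 3.4 and (4.1) give the linear growth $x_B(z)\sim((\beta/b_1)^{1-\kappa}-1)z$. Constant leisure leads to a different answer. Put

$$\Sigma=|\sigma_Z\gamma-\kappa\vartheta|>0,\qquad z_*=\frac{\kappa\,\ell_c}{\alpha\,(a_1+r/\mu_X)\,(\rho+\Sigma^2/2)} .$$

**Theorem 5.1.** *Let $\ell=0$. As $z\to\infty$,*

$$y_B(z)=\alpha\,(z_*/z)^{1/\kappa}\Big(1+O\big(z^{-\frac{1-\kappa}{2\kappa}}\big)\Big),$$

*and consequently*

$$x_B(z)\sim\begin{cases}k_0I(\alpha)\,(z/z_*)^{\frac1{\kappa(1-p)}},&0<p<1,\\[2pt] (\beta/\alpha)^{1-\kappa}z_*\,(z/z_*)^{1/\kappa},&p<0.\end{cases}$$

Both exponents exceed one. To see the mechanism, let

$$\Gamma_t=Z_t\,(Y_t/\alpha)^\kappa .$$

For small $Y$, retiring gains leisure worth $\ell_c/\rho$ and gives up job benefits worth about $B\Gamma$. The retirement option is therefore close to a perpetual put on $B\Gamma$, exercised when $\Gamma$ falls to $z_*$.

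### 5.2. The Probability of Retiring

Away from the barrier, $\ln Z$ and $\ln\Gamma$ have the drifts

$$g_Z=\mu_Z-\tfrac12\sigma_Z^2,\qquad g_\Gamma=\rho-\tfrac12\Sigma^2=g_Z+\kappa(\rho-\xi).$$

**Theorem 5.2 (Perpetual work).** *Let $z>0$ and $0\le x<x_B(z)$. Then $\mathbb P(\tau^*<\infty)>0$, and*

$$\mathbb P(\tau^*=\infty)>0\quad\Longleftrightarrow\quad \ell=0,\quad g_Z>0\quad\text{and}\quad g_\Gamma>0 .$$

For a quantitative version, fix the initial wealth and let $z\ge\mathrm v$. For a number $\delta\ge0$, define

$$Q(z)=\mathbb E\big[e^{-\delta\tau^*};\ \tau^*<\infty\big].$$

If $\delta$ is the mortality rate, then $Q(z)=\mathbb P(\tau^*<\tau_d)$. If $\delta=0$, it is the probability that the plan ever calls for retirement. Set

$$\nu_Z=\frac{g_Z+\sqrt{g_Z^2+2\delta\sigma_Z^2}}{\sigma_Z^2},\qquad \nu_\Gamma=\frac{g_\Gamma+\sqrt{g_\Gamma^2+2\delta\Sigma^2}}{\Sigma^2}.$$

Finally, let $\zeta_R=\inf\{t:Z_t\le R\}$ and $Q_R(z)=\mathbb E[e^{-\delta\tau^*};\ \tau^*<\zeta_R]$.

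**Theorem 5.3 (Two routes to retirement).** *Let $\ell=0$. Suppose that $\delta>0$, or that $\delta=0$ and $g_Z,g_\Gamma>0$. As $z\to\infty$, the following hold.*

*(i) If $\nu:=\nu_\Gamma<\nu_Z$, then*

$$Q(z)\sim\Big(1+\frac{\xi\kappa^2\nu^2}{\delta+\nu g_Z-\nu^2\sigma_Z^2/2}\Big)\Big(\frac{z_*}{z}\Big)^{\nu}.$$

*(ii) If $\nu:=\nu_\Gamma=\nu_Z$, then*

$$Q(z)\sim\frac{\xi\kappa^2\nu^2}{\sqrt{g_Z^2+2\delta\sigma_Z^2}}\Big(\frac{z_*}{z}\Big)^{\nu}\ln z .$$

*(iii) If $\nu_\Gamma>\nu_Z$, then $z^{\nu_Z}Q(z)$ is nondecreasing and has a limit in $(0,\infty)$.*

*In cases (i) and (ii), $Q_R(z)/Q(z)\to1$ for every $R>0$. In case (iii),*

$$\lim_{R\to\infty}\limsup_{z\to\infty}Q_R(z)/Q(z)=0 .$$

The last statement distinguishes the routes. In cases (i) and (ii), those who retire typically do so by building a very large buffer while the benchmark stays above any fixed level. In case (iii), they typically retire only after the benchmark has collapsed to a level that does not grow with $z$.

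## 6. Explicit Examples

### 6.1. Example with Unpaid Work

Let $r=r_c=\ell=0$ and $p=-1$. Take $\gamma\perp\vartheta$, $|\vartheta|=0.5$, $\mu_Z=0.045$, $\sigma_Z=0.1$ and $\rho=0.125$, with mortality rate $0.045$. Then

$$\kappa=0.8,\qquad \Sigma^2=0.17,\qquad g_Z=g_\Gamma=0.04,\qquad z_*=\frac{80\,\ell_c}{21\,\alpha\,((\beta/\alpha)^{1/5}-1)} .$$

For every $\beta>\alpha$, the threshold grows like $z^{5/4}$, and

$$\mathbb P(\tau^*<\infty)\sim2\,(z_*/z)^{8/17},\qquad \mathbb P(\tau^*<\tau_d)\sim2\,z_*/z .$$

Against a large benchmark, the investor is thus very likely to keep an unpaid job for life.

If $\rho$ is lowered slightly, $g_Z$ and $g_\Gamma$ stay positive while $\rho<\xi$, so that $Y_t\to0$. On $\{\tau^*=\infty\}$ her consumption and buffer then tend to infinity, and $A$ is eventually constant. She works forever to keep a low price for shortfall, although from some time on she incurs no more of it.

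All three regimes of Theorem 5.3 occur. When $\gamma\perp\vartheta$, case (iii) is equivalent to $\xi\kappa\nu_Z<\rho-\xi$. Lowering $|\vartheta|$ in this example therefore leads from (i) through (ii) to (iii).

### 6.2. Example with a Small Cost Gap

Let $r=\ell=0$ and $\alpha r_c>\ell_c$. For $\beta=\alpha$, this is the nontrivial case of the second example in BHZ. Their constant boundary $\bar b$ is the unique zero in $(0,\ell_c/r_c)$ of $\Phi_0$ with $a_0$ replaced by $0$.

For $a\ge0$, let $\varphi_a$ solve the Euler equation

$$\mathcal A\big(z^a\varphi_a(y)\big)=0,\qquad \varphi_a(\alpha)=1,\quad \varphi_a'(\alpha)=0 .$$

**Theorem 6.1.** *In this example, suppose that $g_Z,g_\Gamma>0$, and fix $x=0$ and $z>0$. There is a smallest $\omega>0$ with $\varphi_\omega(\bar b)=0$, and*

$$\mathbb P(\tau^*=\infty)=(\beta-\alpha)^{\omega+o(1)}\qquad\text{as }\beta\downarrow\alpha .$$

## 7. Conclusion

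Under our assumptions, a gap between the two shortfall costs acts as a wage indexed to the benchmark. If the value of leisure is also indexed, the plan calls for retirement almost surely. If it is constant, the threshold is superlinear, and two growth rates decide whether the investor may never reach it. We have not treated wages above the bound in $(\mathbf A_c)$ or the case of collinear $\gamma$ and $\vartheta$. We also have no closed form for the limit in Theorem 5.3(iii).

---

# Electronic Companion: Proofs

In estimates, $c$ and $C$ denote positive constants that may change from line to line.

We use the following standard facts (Karatzas and Shreve 1998, Appendix D; Peskir and Shiryaev 2006, Section 2). Suppose a gain process is continuous on $[0,\infty]$ and its absolute value has an integrable supremum. Then the first time it meets its Snell envelope is optimal. A stopping time is optimal if and only if the two processes agree at that time and the stopped envelope is a martingale. In a Markov problem, the envelope is given by the value function.

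**Proof of Lemma 3.1.** By (3.1),

$$Y_t\ge y\min_{s\le t}\eta_t/\eta_s .\tag{EC.1}$$

Hence all powers of $Y$ and $\hat Z$ have integrable suprema on bounded intervals. With $q=p/(p-1)$, we claim that

$$\sum_{n\ge0}\mathbb E\sup_{n\le t\le n+1}e^{-\rho t}\big(1+\hat Z_t+Y_t^q\big)<\infty .\tag{EC.2}$$

The term $\hat Z$ is controlled by $\rho>\mu_Z$, and $Y^q$ is bounded if $q>0$. If $q<0$, split the range of $s$ in (EC.1) into unit intervals. Independence of increments gives

$$\mathbb E\sup_{n\le t\le n+1}Y_t^q\le C\sum_{j=0}^ne^{j\Lambda(0,q)}.$$

Since $\Lambda(0,q)=\rho-1/k_0<\rho$, the claim follows.

For smooth $\varphi$, the finite-variation part of $e^{-\rho t}\varphi(Y_t,Z_t)$ is

$$e^{-\rho t}\big\{(\mathcal A-\rho)\varphi\,dt-\alpha\varphi_y(\alpha,Z_t)\,dK_t\big\}.$$

For the functions used below, the stochastic integrals are martingales on bounded intervals. By (EC.2), Dynkin's formula then extends to all $\tau\le\infty$. Taking $\varphi=z^iy^{\kappa_i}$ gives

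$$\mathbb E\int_0^\infty e^{-\rho t}(\hat Z_t)^i\,dK_t=u^{\kappa_i}/\kappa_i .\tag{EC.3}$$

Direct computation shows that

$$(\mathcal A-\rho)\tilde G=\mu_Xzy-\tilde U,\qquad (\mathcal A-\rho)N=-f,\tag{EC.4}$$

with $\tilde G_y(\beta,z)=0$ and $N_y(\alpha,z)=-\tilde G_y(\alpha,z)=a_0+a_1z$. Dynkin's formula for $\tilde G$ and $N$ gives (3.3). The choices $\tau=0$ and $\tau=\infty$ give $P\ge\max\{0,N\}$.

Both $Y_t$ and the measure $dK_t$ are nondecreasing in $y$, so $P$ is too. Next,

$$0\le yN_y\le C(1+z),\qquad |N_z|\le C,\tag{EC.5}$$

and $\ln Y_t$ is a $1$-Lipschitz function of $\ln y$. The last expression in (3.3) is therefore locally Lipschitz in $(y,z)$, uniformly in $\tau$. Thus $P$ is continuous. Optimality of $\tau^*$ follows from the standard facts above. ∎

**Proof of Lemma 3.2.** Let $\psi_i(y)=\kappa_iu^{\hat\kappa_i}-\hat\kappa_iu^{\kappa_i}>0$ and

$$\mathcal L_i\varphi=z^{-i}(\mathcal A-\rho)(z^i\varphi)=\xi\big[y^2\varphi''+(1-\kappa_i-\hat\kappa_i)y\varphi'+\kappa_i\hat\kappa_i\varphi\big].$$

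Write $N=N_0(y)+zN_1(y)$. We have

$$\mathcal L_i\psi_i=0,\quad \psi_i'(\alpha)=0,\qquad \mathcal L_iN_i=\ell_i-r_iy,\quad N_i'(\alpha)=a_i .$$

Comparing derivatives, and values at $\alpha$, gives

$$\Phi_i(y)=\xi y\,u^{-\kappa_i-\hat\kappa_i}\,(N_i'\psi_i-N_i\psi_i')(y).$$

So $\Phi_i$ has the sign of $(N_i/\psi_i)'$.

The derivative $\Phi_i'(y)$ has the sign of $\ell_i-r_iy$, and $\Phi_i(\alpha)>0$. If $\ell_i>0$, then $\Phi_i(0+)=-\infty$. Hence there is a unique zero $b_i$, it satisfies $r_ib_i<\ell_i$, and $\Phi_i>0$ on $(b_i,\alpha]$. If $\ell=0$, then $\Phi_1>0$ everywhere.

(i) Dynkin's formula gives $\mathbb E[e^{-\rho T_b}(\hat Z_{T_b})^i]=\psi_i(y)/\psi_i(b)$. By (3.3),

$$R_i(y,T_b)=\psi_i(y)\big[(N_i/\psi_i)(y)-(N_i/\psi_i)(b)\big]>0 .$$

(ii) Let $F=N_i-N_i(b_i)\psi_i/\psi_i(b_i)$ on $[b_i,\alpha]$, and $F=0$ below $b_i$. This function is bounded, nonnegative, $C^1$ and piecewise $C^2$. It satisfies $F'(\alpha)=a_i$ and $\mathcal L_iF+r_iy-\ell_i\le0$. Dynkin's formula for $z^iF(y)$ gives $R_i(y,\tau)\le F(y)$, which vanishes for $y\le b_i$. ∎

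**Proof of Lemma 3.3.** Let $\varphi$ be the squared distance to $(y,z)$ in logarithmic coordinates. In these coordinates $\mathcal A$ has constant coefficients, so $\mathcal A\varphi\le C_0$ on the unit disc for a suitable $C_0$. Let $\varsigma$ be the minimum of $\tau^*$ and the hitting time of $\partial D_\varepsilon(y,z)$.

No reflection occurs before $\varsigma$, and $P\le c\varphi/C_0$ at time $\varsigma$. Since the Snell envelope is a martingale up to $\tau^*$,

$$P(y,z)\le-c\,\mathbb E\int_0^\varsigma e^{-\rho t}dt+\frac c{C_0}\,\mathbb E\big[e^{-\rho\varsigma}\varphi(Y_\varsigma,Z_\varsigma)\big].$$

The right side is nonpositive by Dynkin's formula. ∎

**Proof of Theorem 3.4.** Lemma 3.2 and (3.3) give $y_B(0)=b_0$. They also give $P=0$ for $y\le\min\{b_0,b_1\}$. For $y>b:=\max\{b_0,b_1\}$, the rule $T_b$ gives $P>0$. In particular, $y_B\le b<\alpha$.

Suppose $b_0\le b_1$ and $(y,z)\in\mathcal S$. Then $y\le b_1$, so $R_1(y,\cdot)\le0$. Hence $R_0+z'R_1\le R_0+zR_1\le0$ for all $z'\ge z$, and $y_B$ is nondecreasing.

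Suppose $b_0\ge b_1$ and $(y,z)\in\mathcal S$. Then $y\le b_0$, so both $R_0$ and $R_0+zR_1$ are nonpositive for every $\tau$. The same holds for $R_0+z'R_1$ when $0\le z'\le z$, and $y_B$ is nonincreasing.

For positivity, fix $z>0$. Dropping the leisure terms from $R_0+zR_1$ gives

$$P\le N+\frac{\ell_c}\rho+\frac{\ell z}{\rho-\mu_Z}\le C(1+z)y^\kappa .$$

For small $y$, we also have $f\le-\ell_c/2$ on $D_1(y,z)$. Lemma 3.3 gives $P(y,z)=0$ for all sufficiently small $y$.

For the limit, first let $y>b_1$ and choose $b'\in(b_1,y)$. Then $R_1(y,T_{b'})>0$, so $P(y,z)>0$ for large $z$. Now let $y<b_1$, and fix $\varepsilon\le1$ with $ye^\varepsilon\le b_1$. On $D_\varepsilon(y,z)$ we have $P\le\sup_\tau R_0\le C$. There we also have $f\le C-cz$, because $rb_1<\ell$. Lemma 3.3 gives $P(y,z)=0$ for large $z$. ∎

**Proof of Lemma 3.6.** Let $(y',z')\in\mathcal S$ with $z'>0$. By Theorem 3.4, $y'<\alpha$, and $\mathcal S$ contains one of the open quadrants

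$$\{y<y',\ z>z'\},\qquad \{y<y',\ 0<z<z'\}.$$

Near this point, $(\ln Y,\ln Z)$ is a nondegenerate planar Brownian motion with drift. By Blumenthal's zero–one law, it enters the quadrant at arbitrarily small times. Thus $\tau^*$ is almost surely also the entry time into the interior of $\mathcal S$. Paths depend continuously on their starting point, locally uniformly in time, and $\mathcal S$ is closed. This proves the convergence statement.

The Snell envelope for the premium is

$$M_t=e^{-\rho t}P(Y_t,Z_t)+\int_0^te^{-\rho s}\big\{f(Y_s,Z_s)\,ds+\alpha(a_0+a_1Z_s)\,dK_s\big\}.$$

If $\tau$ is optimal, then $\tau\ge\tau^*$ and $M_{\cdot\wedge\tau}$ is a continuous martingale. On $\{\tau>\tau^*\}$, the state spends a time interval in $\mathcal S$ before $\tau$. On that interval $dM=e^{-\rho t}f\,dt$. The quadratic variation of $M$ is constant there, so $M$ is constant and $f(Y_t,Z_t)=0$ throughout the interval.

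However, $f(Y_t,Z_t)\ne0$ almost surely for each rational $t>0$. Indeed, $Z_t$ has a density conditionally on the process $\vartheta^\top W$, and $\mathbb P(r_cY_t=\ell_c)=0$. Hence $\tau=\tau^*$ almost surely. ∎

**Proof of Theorem 4.1.** *Step 1: the upper bound.* Fix a strategy and any $y\in(0,\alpha]$. Let $\bar Y=y\eta e^{-\bar K}$ agree with $Y$ up to $\tau$ and be reflected at $\beta$ afterwards. Then $Y\le\bar Y\le\alpha^\tau$. Itô's formula and (2.1) give

$$\mathbb E\big[e^{-\rho T}X_T\bar Y_T\big]+\mathbb E\int_0^Te^{-\rho t}\bar Y_t\,(n_t\,dt+X_t\,d\bar K_t)=xy+\mathbb E\int_0^Te^{-\rho t}\bar Y_t\,dL_t .\tag{EC.6}$$

The stochastic integral has mean zero, because $\bar Y$ is bounded, $\mathbb E\int_0^T|\phi_t|^2dt<\infty$ and $\mathbb E\sup_{t\le T}X_t<\infty$.

We may assume that the expected penalty is finite. Letting $T\to\infty$ gives

$$\mathbb E\int_0^\infty e^{-\rho t}\bar Y_tn_t\,dt\le xy+\mathbb E\int_0^\infty e^{-\rho t}\alpha_t^\tau\,dL_t .$$

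By (EC.4) and $\tilde G_y(\beta,\cdot)=0$,

$$\mathbb E\int_\tau^\infty e^{-\rho t}\big(\tilde U(\bar Y_t)-\mu_XZ_t\bar Y_t\big)dt=\mathbb E\big[e^{-\rho\tau}\tilde G(Y_\tau,Z_\tau)\big].$$

Combining these with $U(c_t)\le\tilde U(\bar Y_t)+c_t\bar Y_t$, we obtain

$$J\le\tilde J(y,z;\tau)+xy\le\tilde v(y,z)+xy .\tag{EC.7}$$

Equality throughout forces $c_t=I(\bar Y_t)$ almost everywhere and, by Lemma 3.6, $\tau=\tau^*$.

*Step 2: the candidate buffer.* Put $H_t=e^{-\rho t}\eta_t$. With $w_0$ from (4.2), define

$$w=w_0+\Pi,\qquad \Pi(y,z)=\mathbb E\big[H_{\tau^*}N_y(Y_{\tau^*},Z_{\tau^*});\ \tau^*<T_\alpha\big].$$

On $\{\tau^*<T_\alpha\}$ we have $yH_{\tau^*}=e^{-\rho\tau^*}Y_{\tau^*}$. By (EC.5), the integrand lies between $0$ and $Cy^{-1}e^{-\rho\tau^*}(1+Z_{\tau^*})$. Hence

$$0\le y\,w(y,z)\le C(1+z+y^q).\tag{EC.8}$$

Along convergent sequences of starting points, $\tau^*$ and $T_\alpha$ converge almost surely. They differ when $\tau^*<\infty$, since $y_B<\alpha$. When $\tau^*=\infty$, the bound on the integrand tends to zero. Dominated convergence therefore shows that $w$ is continuous.

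Moreover, $w(\alpha,z)=0$, $w>0$ for $y<\alpha$, and $w(0+,z)=\infty$. On $\mathcal S$ we have $\Pi=N_y$, and so $w=-\tilde G_y$.

Take $\tau=\tau^*$ and $c_t=I(\bar Y_t)$, and set

$$X_t=w(Y_t,Z_t)\quad(t\le\tau^*),\qquad X_t=-\tilde G_y(\bar Y_t,Z_t)\quad(t\ge\tau^*).$$

This process is continuous and nonnegative. It vanishes exactly when $\bar Y_t=\alpha^\tau_t$, which happens on a Lebesgue-null set of times.

*Step 3: the portfolio.* Let $\Xi=HX$. We claim that $\Xi+\int Hn\,dt$ is a local martingale between any stopping time and the next zero of $X$.

On such an interval $\bar K$ is constant, so $e^{-\rho t}\bar Y_t$ is a fixed multiple of $H_t$. The operator $y\partial_y$ commutes with $\mathcal A$, so (EC.4) gives

$$(\mathcal A-\rho)(yw_0)=-y\big(I(y)+\mu_Xz-r_c-rz\big),\qquad (\mathcal A-\rho)(-y\tilde G_y)=-y\big(I(y)+\mu_Xz\big).$$

Itô's formula handles these two terms. The remaining term $H\Pi(Y,Z)$ is a local martingale until retirement or the next visit to $\alpha$, by the strong Markov property. This proves the claim.

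We now use an argument familiar from submartingales of class $(\Sigma)$ (Nikeghbali 2006). For $\varepsilon>0$, consider

$$(\Xi_t-\varepsilon)^++\int_0^t\mathbf 1_{\{\Xi_s>\varepsilon\}}H_sn_s\,ds .$$

Take the successive intervals that start when $\Xi\ge\varepsilon$ and end at the next zero of $\Xi$. By continuity, only finitely many meet a bounded time set. The displayed process is a local submartingale on each, by Tanaka's formula, and is constant between them.

Stop when $\Xi+\int H|n|\,dt$ reaches a fixed level, and let $\varepsilon\downarrow0$. It follows that $\Xi+\int Hn\,dt$ is a continuous local submartingale. By the claim, its increasing part grows only on $\{X=0\}$. Write that part as $\int H\,dL$. Martingale representation and Itô's formula for $X=\Xi/H$ then give (2.1) for some $\phi$.

Put $\theta=(\sigma^\top)^{-1}(\phi+\sigma_ZZ\gamma)$. By Skorokhod's lemma, $L=A-A_0$ for this strategy. To check admissibility, apply Itô's formula to $X^2$, use $X\,dL=0$, and localize:

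$$\tfrac12\,\mathbb E\int_0^T|\phi_t|^2dt\le\mathbb E\sup_{t\le T}X_t^2+2\,\mathbb E\int_0^T\big(|\vartheta|^2X_t^2+X_t|n_t|\big)dt .$$

The right side is finite by (EC.1), (EC.8) and the analogous bound for $-\tilde G_y$.

*Step 4: optimality.* For this strategy, $X\,d\bar K=0$ and $\bar Y\,dL=\alpha^\tau dL$. Both $X\bar Y$ and $|n|\bar Y$ are at most $C(1+Z+Y^q)$. By (EC.2), the first term in (EC.6) tends to zero and the expected penalty is finite. Thus (EC.7) holds with equality for $x=w(y,z)$.

Comparing with (EC.7) at another point $y'$ gives

$$\tilde v(y',z)\ge\tilde v(y,z)-w(y,z)(y'-y).$$

So $\tilde v(\cdot,z)$ is convex with the continuous subgradient $-w$, and $\tilde v_y=-w$.

If $w(y,z)=w(y',z)$, the equality case of (EC.7) shows that the two dual processes coincide. Hence $y=y'$, and $w(\cdot,z)$ is a decreasing homeomorphism onto $[0,\infty)$. The same equality case gives uniqueness of the retirement time. Finally, $w(y,z)\ge x_B(z)$ if and only if $y\le y_B(z)$. ∎

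**Proof of Theorem 5.1.** Put $k=\ell_c/\rho$ and $S=Bzu^\kappa$. Since $\ell=0$,

$$N=S-k+e_0-e_1,\qquad 0\le e_0\le Cu^{1-\kappa},\qquad 0\le e_1\le\kappa Su^{1-\kappa},\tag{EC.9}$$

where $e_0=N(y,0)+k$ and $e_1=rzy/\mu_X$. If $S\ge k/(1-\kappa)$, both $(-N)^+$ and $(k-S)^+$ vanish. Otherwise $|N-(S-k)|\le Cu^{1-\kappa}$. Thus, for all $(y,z)$,

$$|(-N)^+-(k-S)^+|\le Cu^{1-\kappa}.$$

Because $\tau=\infty$ is allowed, (3.3) gives

$$P-N=\sup_\tau\mathbb E\big[e^{-\rho\tau}(-N)^+(Y_\tau,Z_\tau)\big].$$

We make two replacements in this formula. The process $e^{-\rho t}Y_t^{1-\kappa}$ is a supermartingale, so replacing the payoff by $(k-B\Gamma_\tau)^+$ changes the value by at most $Cu^{1-\kappa}$. Next, $B\Gamma_t$ agrees with $\hat S_t=BZ_t(u\eta_t)^\kappa$ up to $T_\alpha$. Replacing $B\Gamma$ by $\hat S$ changes the value by at most $k\,\mathbb Ee^{-\rho T_\alpha}\le ku$.

The process $\hat S$ is a geometric Brownian motion with drift $\Lambda(1,\kappa)=\rho$ and volatility $\Sigma$. The resulting problem is the perpetual put (Peskir and Shiryaev 2006, Section 25.1). Its value is $k-s$ for $s\le s_*$, and $(k-s_*)(s/s_*)^{-2\rho/\Sigma^2}$ for $s\ge s_*$, where

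$$s_*=\frac{k\rho}{\rho+\Sigma^2/2}=Bz_* .$$

Let $\Psi(s)$ be this value minus $k-s$. Then $\Psi=0$ on $(0,s_*]$, and $\Psi(s)\ge c(s-s_*)^2$ on $[s_*,k]$. We have shown that

$$|P(y,z)-\Psi(S)|\le Cu^{1-\kappa}\qquad\text{whenever }S\le k .\tag{EC.10}$$

Fix a large $M$ and put $\varepsilon=Mz^{-(1-\kappa)/(2\kappa)}$. Define $y_\pm$ by $S=s_*e^{\pm2\varepsilon}$. For large $z$, we have $u^{1-\kappa}\le C\varepsilon^2/M^2$ on both discs $D_\varepsilon(y_\pm,z)$, with $C$ independent of $M$.

At $(y_+,z)$, (EC.10) gives $P\ge c\varepsilon^2-C\varepsilon^2/M^2$, which is positive for large $M$. On $D_\varepsilon(y_-,z)$ we have $S\le s_*$, and hence $P\le C\varepsilon^2/M^2$. On this disc we also have $f\le Cu^{1-\kappa}-\ell_c\le-\ell_c/2$. For large $M$, Lemma 3.3 gives $P(y_-,z)=0$.

Therefore $y_-\le y_B(z)<y_+$ for large $z$, which is the first assertion. The second follows from (4.1). ∎

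**Proof of Theorem 5.2.** Since $y_B$ is positive and monotone, and $Y_1\le y\eta_1$, we have $\mathbb P(\tau^*\le1)>0$.

If $\ell>0$, then $\mathcal S$ contains $\{y\le b\}$ with $b=\min\{b_0,b_1\}>0$. Moreover $Y_{n+1}\le\alpha\eta_{n+1}/\eta_n$, and these ratios are independent with a common lognormal law. Hence $\tau^*<\infty$ almost surely.

Now let $\ell=0$. There is $c_1>0$ such that

$$\{(1+z)u^\kappa\le c_1\}\subset\mathcal S\subset\{zu^\kappa\le c_2\},\qquad c_2=\frac{\ell_c}{\rho(1-\kappa)B}.\tag{EC.11}$$

The first inclusion follows from Theorems 3.4 and 5.1. The second follows from $P\ge N$ and (EC.9).

Suppose $\min\{g_Z,g_\Gamma\}\le0$. We have $\Gamma_t\le\min\{Z_t,Z_t\eta_t^\kappa\}$, and the logarithm of one of these two processes is a Brownian motion with nonpositive drift. So $\Gamma_t\le1$ at arbitrarily large times. At such a stopping time $t$, we have $(1+Z_t)(Y_t/\alpha)^\kappa\le2$. By (EC.11), the event

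$$\{Z_{t+1}\le Z_t,\ (\eta_{t+1}/\eta_t)^\kappa\le c_1/2\}$$

puts the state in $\mathcal S$ at time $t+1$. This event has a fixed positive conditional probability by $(\mathbf A_Z)$. Repeated trials give $\tau^*<\infty$ almost surely.

Suppose $g_Z,g_\Gamma>0$. Since $K_t/t\to(\rho-\xi)^+$,

$$t^{-1}\ln\Gamma_t\longrightarrow\min\{g_Z,g_\Gamma\}>0\quad\text{almost surely}.\tag{EC.12}$$

Let $\hat\Gamma$ be the process $\Gamma$ for the starting point $(\alpha,1)$. Then $\inf_t\hat\Gamma_t>0$ almost surely, and (EC.1) gives $\Gamma_t\ge zu^\kappa\hat\Gamma_t$. By (EC.11), there is $M_0$, independent of $\beta$, such that

$$\mathbb P(\tau^*=\infty)\ge\tfrac12\qquad\text{whenever }zu^\kappa\ge M_0c_2 .\tag{EC.13}$$

By Theorem 4.1, the starting point lies in $\mathcal C$. Consider the path that raises $y$ to $\alpha$ at fixed $z$, and then raises $z$ above $M_0c_2$. Its image is a compact subset of the relatively open set $\mathcal C$. The process $(\ln\eta,\ln\hat Z)$ has full support on bounded time intervals, and the map (3.1) is continuous. So the state reaches the set in (EC.13) before $\tau^*$ with positive probability. The Markov property completes the proof. ∎

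**Proof of Theorem 5.3.** Here $Y_0=\alpha$. The positive numbers $\nu_Z$ and $\nu:=\nu_\Gamma$ satisfy

$$\Lambda(-\nu_Z,0)=\Lambda(-\nu,-\kappa\nu)=\delta .$$

For $z>R$, we have $\mathbb E[e^{-\delta\zeta_R};\ \zeta_R<\infty]=(R/z)^{\nu_Z}$. Therefore

$$0\le Q(z)-Q_R(z)\le(R/z)^{\nu_Z}.\tag{EC.14}$$

*Cases (i) and (ii).* We construct $h$ with $(\mathcal A-\delta)h=0$ and $h_y(\alpha,\cdot)=0$.

In case (i), $\Lambda(-\nu,0)<\delta$. The quadratic $\Lambda(-\nu,\cdot)-\delta$ therefore has the roots $-\kappa\nu$ and $m=(\delta-\Lambda(-\nu,0))/(\xi\kappa\nu)>0$. Take

$$h=z^{-\nu}\Big(u^{-\kappa\nu}+\frac{\kappa\nu}{m}u^m\Big).$$

In case (ii), $\Lambda(-\nu,b)-\delta=\xi b(b+\kappa\nu)$. Also $\partial_a\Lambda(-\nu,0)=-\Delta$, where $\Delta=\sqrt{g_Z^2+2\delta\sigma_Z^2}$. Differentiating $\mathcal A(z^au^b)=\Lambda(a,b)z^au^b$ in the exponents gives

$$(\mathcal A-\delta)(z^{-\nu}\ln u)=\xi\kappa\nu z^{-\nu},\qquad (\mathcal A-\delta)(z^{-\nu}\ln z)=-\Delta z^{-\nu}.$$

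Take

$$h=z^{-\nu}\Big(u^{-\kappa\nu}+\kappa\nu\ln u+\frac{\xi\kappa^2\nu^2}{\Delta}\ln z\Big).$$

In both cases $e^{-\delta t}h(Y_t,Z_t)$ is a local martingale, and $z^{-\nu_Z}=o(h(\alpha,z))$.

By Theorem 5.1, there are numbers $\varepsilon_R\to0$, as $R\to\infty$, with two properties. Up to time $\tau^*\wedge\zeta_R$, we have $\Gamma\ge z_*(1-\varepsilon_R)$. On $\{\tau^*<\zeta_R\}$, we also have $\Gamma_{\tau^*}\le z_*(1+\varepsilon_R)$.

For large $R$, on the region $\{z\ge R,\ zu^\kappa\ge z_*/2\}$,

$$|h-(zu^\kappa)^{-\nu}|\le Cz^{-\nu}\ln z .$$

Hence the local martingale is bounded up to $\tau^*\wedge\zeta_R$. It tends to zero on $\{\tau^*\wedge\zeta_R=\infty\}$. For $\delta=0$, this uses (EC.12) and $Z\ge\Gamma$. Optional stopping now gives

$$\big|h(\alpha,z)-z_*^{-\nu}Q_R(z)\big|\le\varepsilon_R'\,Q_R(z)+C_R\,z^{-\nu_Z},$$

where $\varepsilon_R'\to0$ as $R\to\infty$, and neither $\varepsilon'_R$ nor $C_R$ depends on $z$.

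Use (EC.14), let $z\to\infty$, and then let $R\to\infty$. This yields $Q(z)\sim z_*^\nu h(\alpha,z)$, which is the stated formula in each case. Then (EC.14) gives $Q_R/Q\to1$ for every $R$.

*Case (iii).* Now $\Lambda(-\nu,0)>\delta$. Choose $C_1>0$ with

$$C_1\big(\Lambda(-\nu,0)-\delta\big)\ge\kappa\nu\,|\Lambda(-\nu,1)-\delta|,$$

and take

$$h=z^{-\nu}\big(u^{-\kappa\nu}+\kappa\nu u-C_1\big)+C_1R^{\nu_Z-\nu}z^{-\nu_Z}.$$

Then $(\mathcal A-\delta)h\le0$ and $h_y(\alpha,\cdot)=0$. Also $h\ge(zu^\kappa)^{-\nu}$ for $z\ge R$. So $e^{-\delta t}h(Y_t,Z_t)$ is a nonnegative supermartingale up to $\zeta_R$. By (EC.11),

$$Q_R(z)\le c_2^\nu\,h(\alpha,z)\le C\big(z^{-\nu}+R^{\nu_Z-\nu}z^{-\nu_Z}\big),\tag{EC.15}$$

with $C$ independent of $R$. Together with (EC.14), this shows that $z^{\nu_Z}Q(z)$ is bounded for large $z$.

For monotonicity, let $z>R$ and restart the dual process at $\alpha$ at time $\zeta_R$. The restarted process dominates $Y$. Since $\mathcal S$ is closed downwards in $y$, the time $\tau^*$ is no later than the entry time of the restarted process. By the strong Markov property,

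$$Q(z)\ge(R/z)^{\nu_Z}Q(R),$$

where $Q(R)>0$ is also computed from $Y_0=\alpha$. Thus $z^{\nu_Z}Q(z)$ is nondecreasing and has a finite positive limit. The last assertion follows from (EC.15). ∎

**Proof of Theorem 6.1.** We have $\varphi_0\equiv1$. The Euler equation has indicial polynomial $\Lambda(a,\cdot)$. Its discriminant is a quadratic in $a$ with leading coefficient $\sigma_Z^2((\gamma^\top\vartheta)^2-|\vartheta|^2)<0$. For large $a$, the solution therefore oscillates rapidly and has a zero in $[\bar b,\alpha]$.

By continuity there is a smallest such $a$. It is positive, and we call it $\omega$. Then $\varphi_\omega\ge0$ on $[\bar b,\alpha]$. An interior zero would be double and would force $\varphi_\omega\equiv0$. So $\varphi_\omega(\bar b)=0$, and $\omega$ is the number in the statement.

As $\beta\downarrow\alpha$, we have $b_0\uparrow\bar b$ and $a_1\sim(1-\kappa)(\beta-\alpha)/\alpha$. Also, $T_b<\infty$ almost surely for each $b\in(0,\alpha)$, as in the proof of Theorem 5.2. The constants below do not depend on $\beta$.

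*Upper bound.* Fix $a\in(0,\omega)$. Choose $b<\bar b$ with $\varphi_a>0$ on $[b,\alpha]$, and $\varepsilon\le1$ with $be^\varepsilon<\bar b$. For $\beta$ close to $\alpha$, we have $be^\varepsilon\le b_0$.

On $D_\varepsilon(b,z')$, Lemma 3.2(ii) and (EC.3) give $P\le Ca_1z'$. There we also have $f\le r_c\bar b-\ell_c<0$. By Lemma 3.3, $(b,z')\in\mathcal S$ whenever $0<z'\le c/a_1$.

The process $Z^a\varphi_a(Y)$ is a positive local martingale up to $T_b$, so $\mathbb E Z_{T_b}^a\le z^a/\varphi_a(b)$. Markov's inequality gives

$$\mathbb P(\tau^*=\infty)\le\mathbb P(Z_{T_b}>c/a_1)\le Ca_1^a .$$

*Lower bound.* Let $M=M_0c_2(\alpha/\bar b)^\kappa$. This is a constant multiple of $1/a_1$, and it exceeds $z$ for $\beta$ close to $\alpha$. Let $\varsigma$ be the first time that $Z=M$.

The process $Z^\omega\varphi_\omega(Y)$ is a bounded martingale up to $\varsigma\wedge T_{\bar b}$, and it vanishes at $T_{\bar b}$. Hence

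$$z^\omega\le M^\omega\max_{[\bar b,\alpha]}\varphi_\omega\cdot\mathbb P(\varsigma<T_{\bar b}).$$

On $\{\varsigma<T_{\bar b}\}$ the investor is still working at time $\varsigma$, because $y_B\le b_0<\bar b$. Her state at that time satisfies the condition in (EC.13). Therefore $\mathbb P(\tau^*=\infty)\ge ca_1^\omega$. Letting $a\uparrow\omega$ in the upper bound completes the proof. ∎
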